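# Limits of Local Diffusion Models for Lattice Gauge Theory: Lower Bounds on the Score-Matching Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models for lattice gauge theory are transferred between volumes by giving the score network a finite receptive radius $R$. We prove lower bounds on the error caused by this restriction, for the $\mathrm U(N_c)$ and $\mathrm{SU}(N_c)$ Wilson action in any dimension $D\ge2$ and the forward process without drift. The error is the likelihood-weighted excess score-matching loss $\Delta$, which is also the Kullback-Leibler divergence between exact and learned reverse trajectories. At every coupling, on a periodic lattice whose temporal extent $T\ge8R$ is divisible by four, $\Delta\ge2^{-16}(T/R)\,C(2R)^8/\kappa-4\mathcal F$. Here $C$ and $\kappa$ are the normalized correlator and kurtosis of any smooth time-slice observable, and $\mathcal F$ is a thermal term that vanishes as $T\to\infty$. No Lipschitz bound on the network is assumed. It follows that a score with exponentially small truncation error forces a corresponding gap of the transfer matrix. In the continuum limit, bounded loss requires $R$ to grow as the inverse lattice spacing; we prove this in two dimensions, and under explicit scaling assumptions in higher dimensions. For a fixed cubic receptive field we also find the exact leading term of the smallest loss at weak coupling and large volume $V$. For four-dimensional $\mathrm{SU}(3)$ it is at least $(12-o(1))V(2R+1)^{-4}\ln\beta$. The bounds concern the score and path reweighting, and do not bound the bias of the final samples.

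## I. Introduction

Continuum predictions of lattice gauge theory are obtained by sending the lattice spacing $a$ to zero. Physical lengths then diverge in lattice units, and local Monte Carlo algorithms suffer from critical slowing down and topological freezing [1]. Generative methods try to avoid this by transporting a simple prior to the target ensemble. Examples are trivializing maps [2], normalizing flows [3], stochastic normalizing flows [4] and diffusion models [5].

Aarts, Habibi, Ipp, Müller, Ranner, L. Wang, W. Wang and Zhu have developed diffusion models for non-abelian gauge theories [6,7], with first results for four-dimensional $\mathrm{SU}(3)$ in Ref. [8]. Their forward process is an independent Brownian motion on every link. The score is modeled by a gauge-equivariant convolutional network [9], whose finite receptive field allows it to be used on lattices of any size. Whether such a network can remain accurate toward the continuum limit is a central question for the method.

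An observation of Ref. [7] gives reason for doubt. The forward process conserves Creutz ratios exactly, so the string tension is present at every finite noise level. The authors ask how the reverse process can rebuild it from a trivial prior. This suggests that the exact score depends on the field over physical distances, although the Wilson action couples only neighboring links.

Several results on the locality of scores are available. Building on Ref. [10], Hu et al. [11] showed that decay of conditional mutual information along the diffusion permits local denoising, and Liu et al. [12] bounded the score error from above by the same quantity. Xi [13] related extrapolation in size to correlations of the posterior. For Gaussian fields the score is explicit, and local approximations have been analyzed in Refs. [14–16]. In particular, Del Bono et al. [14] found that they fail at criticality. For masked diffusions and a class of Gibbs measures on sparse random graphs, Huang, Li and Montanari [17] characterized the success of finite windows by point-to-set correlations. We know of no earlier lower bound for interacting lattice gauge theories in terms of their physical correlation functions.

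Causality alone gives no such bound. Each step of a sampler spreads information over a distance $R$, and the number of steps is unlimited. Langevin dynamics with the Wilson force, for instance, eventually produces correlations of any length.

In this paper we show that reflection positivity gives a bound that is linear in $R$. For the Wilson action and the driftless forward process, correlations at distance $2R$ force a loss of order $T/R$, up to a thermal correction (Theorem 1). The lengths that enter include those of electric flux states. The bound therefore also applies in two dimensions, where plaquettes are independent in infinite volume and the scale is set by the conserved Creutz ratio. For fixed $R$, we then compute the leading term of the smallest loss at weak coupling and large volume (Theorem 2).

Section II defines the loss and the scores of marginal distributions. Section III proves Theorem 1, and Section IV applies it to the mass gap, the string tension and the continuum limit. Section V treats weak coupling. Three technical estimates are given in the Appendices.

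## II. Lattice gauge theory and local scores

Let $G$ be $\mathrm U(N_c)$, or $\mathrm{SU}(N_c)$ with $N_c\ge2$. It has dimension $D_A$ and generators normalized by $\operatorname{Tr}[T^aT^b]=\delta^{ab}/2$. The lattice is periodic, with $V=T\times L^{D-1}$ sites and link set $\Lambda$. For $\beta>0$, the target density with respect to normalized Haar measure is

$$
p_0=\frac{e^{-S_E}}{Z},\qquad S_E=\frac{\beta}{N_c}\sum_P\operatorname{Re}\operatorname{Tr}[1-U_P]. \tag{1}
$$

The *slab* $[i,j]$ consists of the spatial links at Euclidean times $i,\dots,j$ and the temporal links between these times. The slab $[j,j]$ is a time slice, and its configuration is denoted by $u_j$.

Write $S_E=\sum_jS_j$, where $S_j$ contains the temporal plaquettes between slices $j$ and $j+1$ and half the spatial action of each. Integrating $e^{-S_j}$ over the temporal links gives the transfer matrix $\mathcal T(u_j,u_{j+1})$. This kernel is smooth, symmetric and strictly positive. By the Perron-Frobenius theorem its eigenvalues satisfy $\lambda_0>|\lambda_1|\ge\cdots$, and the ground state $\psi_0$ is positive. We define

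$$
m=\ln\frac{\lambda_0}{|\lambda_1|},\qquad \hat Z(n)=\sum_i\Big(\frac{\lambda_i}{\lambda_0}\Big)^n,\qquad \mathcal F=\ln\hat Z(T/2). \tag{2}
$$

Thus $m$ is the finite-volume gap, including all electric flux sectors. The quantity $\mathcal F$ is the logarithm of the vacuum-subtracted partition function at temperature $2/T$. It tends to zero as $T\to\infty$ at fixed $L$ and $\beta$.

### A. Forward and reverse processes

In the forward process, each link $\ell$ performs an independent Brownian motion $U_\ell^{(\tau)}$ with generator $\frac12\sum_aD^a_\ell D^a_\ell$. Here $D^a_\ell$ is the derivative along $U_\ell\to e^{i\epsilon T^a}U_\ell$. Any noise schedule $g(t)$ is absorbed by setting $d\tau=g^2dt$. We write $\rho_\tau$ for the heat kernel of one link.

For a set of links $A$, let $p^A_\tau$ be the marginal density of $U_A^{(\tau)}$. It is smooth and positive and solves the heat equation on $G^A$. Its score is

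$$
s^A_\ell=D_\ell\ln p_\tau^A,\qquad \ell\in A,
$$

and $s_\ell=s^\Lambda_\ell$ is the full score.

Fix a horizon $\tau_*$ and set $Y(t)=U^{(\tau_*-t)}$. The time-reversal theorem [18,19], applied to Brownian motion on $G^A$, gives the Stratonovich equation

$$
dY_\ell=iT^a\big[s_\ell^{A,a}\,dt+dB_\ell^{A,a}\big]\circ Y_\ell,\qquad\ell\in A. \tag{3}
$$

The $B^{A,a}_\ell$ are independent standard Brownian motions in the filtration generated by $Y_A$. The bracket in Eq. (3) is determined by the path of the link $\ell$. Hence, for $\ell\in A\subset A'$,

$$
dB^A_\ell=dB^{A'}_\ell+(s^{A'}_\ell-s^A_\ell)\,dt. \tag{4}
$$

This is the relation between innovation processes familiar from filtering theory [20].

### B. Excess loss

For a measurable model score $\hat s$, define

$$
\Delta[\hat s]=\frac12\int_0^\infty d\tau\sum_{\ell}\mathbb E\,|s_\ell-\hat s_\ell|^2 . \tag{5}
$$

This is the denoising score-matching loss with likelihood weighting [21], minus its unconstrained minimum.

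A sampler that starts from Haar measure at time $\tau_*$ corresponds to $\hat s=0$ for $\tau>\tau_*$. For bounded $\hat s$, Girsanov's theorem and the entropy identity below show that $\Delta$ is the Kullback-Leibler divergence of the exact path law $\mathbb P$ from the model path law $\mathbb Q$. By Jensen's inequality, the effective sample size of path reweighting then satisfies

$$
\mathrm{ESS}=\frac1{\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]}\le e^{-\Delta}. \tag{6}
$$

We say that a model has *temporal radius* $R$ if, at every $\tau$, its component on the link $(x,\mu)$ depends only on the slab $[x_0-R,x_0+R]$. Its dependence on the spatial directions is unrestricted, and it need not be equivariant or a gradient. Let $\Delta_R$ be the infimum of Eq. (5) over these models.

### C. Scores and entropies of marginals

Define

$$
F_\ell(A)=\frac12\int_0^\infty d\tau\;\mathbb E|s_\ell^A|^2,\qquad K(A)=\int p_0^A\ln p_0^A .
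$$

Under the heat flow, $\int p^A_\tau\ln p^A_\tau$ decreases to zero at the rate $\frac12\sum_{\ell\in A}\mathbb E|s^A_\ell|^2$. This is de Bruijn's identity [22], and it gives

$$
K(A)=\sum_{\ell\in A}F_\ell(A). \tag{7}
$$

For $\ell\in A\subset A'$, differentiation under the integral gives $s^A_\ell=\mathbb E[s^{A'}_\ell\mid U_A^{(\tau)}]$. Conditional expectation is an orthogonal projection, so

$$
F_\ell(A')-F_\ell(A)=\frac12\int_0^\infty d\tau\;\mathbb E|s^{A'}_\ell-s^A_\ell|^2\ge0. \tag{8}
$$

For the same reason, the best model that sees a window $A_\ell\ni\ell$ is $s_\ell^{A_\ell}$. Its loss is

$$
K(\Lambda)-\sum_\ell F_\ell(A_\ell). \tag{9}
$$

## III. A lower bound at every coupling

Let $f$ be a smooth real function of one time slice, and write $f_j=f(u_j)$. We normalize it by $\langle f_0\rangle=0$ and $\langle f_0^2\rangle=1$, and set

$$
C(n)=\langle f_0f_n\rangle,\qquad\kappa=\langle f_0^4\rangle .
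$$

These expectation values are taken in the target theory, without noise.

**Theorem 1.** *Let $D\ge2$, $L\ge2$, $\beta>0$ and $R\ge1$, and let $T\ge8R$ be divisible by four. For the Wilson action, the forward process of Section II A and every such $f$,*

$$
\Delta_R\ \ge\ 2^{-16}\,\frac TR\,\frac{C(2R)^8}{\kappa}-4\mathcal F. \tag{10}
$$

The proof uses three slabs,

$$
\Sigma=[0,2R],\qquad\Sigma'=[-2R,2R],\qquad\Sigma_+=[R,2R],
$$

and the quantity

$$
I=\sum_{\ell\in\Sigma_+}\big[F_\ell(\Sigma')-F_\ell(\Sigma)\big]. \tag{11}
$$

It measures how much the scores in $\Sigma_+$ change when the mirror image of $\Sigma$ is revealed. We bound $I$ from above by the loss and from below by the correlator.

### A. An entropy sum rule

The loss (5) refers to the full score, whereas $I$ involves marginal scores up to the boundary of a slab. Translation invariance relates the two. The argument compares integrated estimation errors through their entropies, as in the area theorems of coding theory [23].

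**Lemma 1.** *Under the assumptions of Theorem 1, $I\le\frac{2R}{T}(\Delta_R+4\mathcal F)$.*

*Proof.* Let $\phi(i,j)$ be the sum of $F_\ell([-i,j])$ over the links $\ell=(x,\mu)$ of $[-i,j]$ with $x_0=0$. By Eq. (8), $\phi$ is nondecreasing in both arguments. Write $K_n=K([0,n])$. Translation invariance and Eqs. (7) and (9) give

$$
K_n=\sum_{i=0}^n\phi(i,n-i),\qquad T\phi(R,R)=K(\Lambda)-\Delta_R. \tag{12}
$$

We divide the sum for $K_{4R}$ into three ranges.

- For $0\le i<R$, the term $\phi(i,4R-i)$ is at least the term $\phi(i,2R-i)$ of $K_{2R}$.
- For $R\le i<3R$, each of the $2R$ terms is at least $\phi(R,R)$.
- For $i=2R+j$ with $R\le j\le2R$, the terms are $\phi(2R+j,2R-j)$. Their sum exceeds that of the remaining terms $\phi(j,2R-j)$ of $K_{2R}$ by exactly $I$.

Thus $K_{4R}-K_{2R}\ge2R\,\phi(R,R)+I$, or

$$
I\le\frac{2R}{T}\Delta_R+\Big[K_{4R}-K_{2R}-\frac{2R}{T}K(\Lambda)\Big]. \tag{13}
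$$

The bracket depends only on the target theory. Appendix A shows that it is at most $8R\mathcal F/T$. ∎

### B. Reflection positivity along the reverse process

Let $\theta$ be the reflection $x_0\to-x_0$. It acts on the whole diffusion path of each link and inverts temporal links. The joint law of the paths is invariant under $\theta$, because the action is invariant and inversion is an isometry of $G$.

Let $\mathcal G$ be generated by the paths on the slices $0$ and $T/2$. No plaquette crosses these slices, and the noise is independent between links. Given $\mathcal G$, the paths in the two halves are therefore independent, and their conditional laws are mirror images. For every real square-integrable function $X$ of the paths in $[0,T/2]$,

$$
\mathbb E[X\,\theta X]=\mathbb E\big[\mathbb E[X\mid\mathcal G]^2\big]\ge\mathbb E[f_0X]^2, \tag{14}
$$

where $\theta X=X\circ\theta$. The equality is site-reflection positivity [24], extended to paths. The inequality holds because $f_0$ is $\mathcal G$-measurable and has unit norm.

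We apply Eq. (14) to the part of $f_0$ that is generated by the reverse noise in $\Sigma_+$. Equation (14) forces this part to be correlated with its mirror image. If $I$ were zero, however, the two would be driven by independent Brownian motions and would be orthogonal.

**Lemma 2.** *Under the assumptions of Theorem 1, $I\ge2^{-15}C(2R)^8/\kappa$.*

*Proof.* Fix $\tau_*$ and work in the filtration of $Y_\Sigma$. Both $f_0$ and $f_{2R}$ are functions of $Y_\Sigma(\tau_*)$. By the Markov property, their conditional expectations at time $t$ are smooth functions of $t$ and $Y_\Sigma(t)$. Itô's formula gives

$$
\tilde f_j:=f_j-\mathbb E[f_j\mid Y_\Sigma(0)]=\sum_{\ell\in\Sigma}\int_0^{\tau_*}h^j_\ell\cdot dB_\ell^\Sigma,\qquad j=0,2R. \tag{15}
$$

The integrands are bounded and adapted, and $\mathbb E\int\sum_\ell|h^j_\ell|^2dt\le1$.

The subtracted terms tend to zero uniformly as $\tau_*\to\infty$. Hence $C_*=\mathbb E[\tilde f_0\tilde f_{2R}]$ tends to $C(2R)$, and $\kappa_*=\mathbb E\tilde f_0^4$ tends to $\kappa$. It suffices to prove the bound with $C_*\ne0$ and $\kappa_*$.

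*Step 1: the links in $\Sigma_+$ contribute to $f_0$.* Set

$$
H=\int_0^{\tau_*}\sum_{\ell\in\Sigma_+}|h^0_\ell|^2dt,\qquad\omega=\mathbb EH .
$$

Reflection about slice $R$ preserves $\Sigma$ and exchanges $f_0$ with $f_{2R}$. Therefore $\mathbb E\int\sum_{\ell\in[0,R]}|h^{2R}_\ell|^2dt=\omega$ as well. The Itô isometry gives

$$
C_*=\mathbb E\int_0^{\tau_*}\sum_{\ell\in\Sigma}h^0_\ell\cdot h_\ell^{2R}\,dt .
$$

Apply the Cauchy-Schwarz inequality separately on $\Sigma_+$ and on $\Sigma\setminus\Sigma_+\subset[0,R]$. Each part is at most $\sqrt\omega$ in absolute value, so

$$
\omega\ge C_*^2/4. \tag{16}
$$

*Step 2: truncation.* Let $M$ be the martingale in Eq. (15) for $j=0$, and $[M]$ its quadratic variation. The process $M^4-6M^2[M]+3[M]^2$ is a martingale starting at zero. At the final time this gives

$$
3\,\mathbb E\big([M]^2\big)\le6\,\mathbb E\big(M^2[M]\big)\le6\sqrt{\kappa_*\,\mathbb E\big([M]^2\big)} .
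$$

Since $H\le[M]$, we obtain $\mathbb EH^2\le4\kappa_*$. Choose $b=4\kappa_*/\omega$. The inequality $x-\min(x,b)\le x^2/(4b)$ gives

$$
q:=\mathbb E\min(H,b)\ge\omega-\frac{\kappa_*}{b}=\frac34\,\omega. \tag{17}
$$

For $\ell\in\Sigma_+$, let $h_\ell$ equal $h^0_\ell$ until the integral defining $H$ reaches $b$, and zero afterwards. Define

$$
X=\sum_{\ell\in\Sigma_+}\int_0^{\tau_*}h_\ell\cdot dB^\Sigma_\ell .
$$

This is a function of the paths in $\Sigma$, and $\mathbb E[f_0X]=\mathbb EX^2=q$. By Eq. (14),

$$
\mathbb E[X\,\theta X]\ge q^2. \tag{18}
$$

*Step 3: comparison with the mirror image.* By Eq. (4), $X=X'+E$, where

$$
X'=\sum_{\ell\in\Sigma_+}\int h_\ell\cdot dB_\ell^{\Sigma'},\qquad E=\sum_{\ell\in\Sigma_+}\int h_\ell\cdot(s^{\Sigma'}_\ell-s^\Sigma_\ell)\,dt .
$$

The integrand $h$ is also adapted to the filtration of $Y_{\Sigma'}$, so $\mathbb EX'^2=q$. On every path, $\int\sum_\ell|h_\ell|^2dt\le b$. The Cauchy-Schwarz inequality and Eq. (8) therefore give $\mathbb EE^2\le2bI$.

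The reflection preserves the filtration of $Y_{\Sigma'}$. It maps $dB^{\Sigma'}_\ell$ to the Brownian increment of the mirror link, multiplied for temporal links by an adapted orthogonal matrix. Thus $\theta X'$ is an Itô integral against the Brownian motions $B^{\Sigma'}$ of the links in $[-2R,-R]$. This slab is disjoint from $\Sigma_+$, so $\mathbb E[X'\,\theta X']=0$. It follows that

$$
\mathbb E[X\,\theta X]=\mathbb E[X'\,\theta E]+\mathbb E[E\,\theta X]\le2\sqrt{2bIq}. \tag{19}
$$

Combining Eqs. (16)–(19), we find

$$
I\ge\frac{q^3}{8b}\ge\frac{27\,\omega^4}{2^{11}\kappa_*}\ge\frac{27\,C_*^8}{2^{19}\kappa_*}\ge\frac{C_*^8}{2^{15}\kappa_*}.\qquad∎
$$

Lemmas 1 and 2 together prove Theorem 1.

## IV. Mass gap, string tension and continuum limit

### A. Mass gap

At fixed $L$ and $\beta$, let $\delta_R=\liminf\Delta_R/T$, where $T\to\infty$ through multiples of four.

**Corollary 1.** *There is a finite $\kappa_1$, depending on the theory and on $L$ but not on $R$, such that*

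$$
\delta_R\ge\frac{2^{-16}}{\kappa_1R}\,e^{-16mR}\qquad\text{for all }R\ge1. \tag{20}
$$

*In particular, if $\delta_R\le A_L\,e^{-R/\xi}$ for all $R$, with any prefactor $A_L$, then $m\ge1/(16\xi)$.*

*Proof.* Take $f=\psi_1/\psi_0$, where $\psi_1$ is a real eigenfunction for $\lambda_1$, and center and normalize it for each $T$. As $T\to\infty$, the slices converge in law to the stationary Markov chain with transition density $\mathcal T(u,v)\psi_0(v)/(\lambda_0\psi_0(u))$. The function $f$ is an eigenfunction of this chain with eigenvalue $\lambda_1/\lambda_0$. Hence $C(2R)\to e^{-2mR}$, while $\kappa$ has a finite limit $\kappa_1$ and $\mathcal F\to0$. This proves Eq. (20). The last statement follows by letting $R\to\infty$. ∎

A decay length $\xi$ that is independent of the spatial volume thus implies a gap that is independent of the volume. It cannot exist if any excitation energy tends to zero as $L\to\infty$. This includes the energy of an electric flux state, even when all local gauge-invariant correlations decay rapidly.

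### B. Polyakov loops and the string tension

Electric flux is created by the holonomy $\mathcal P$ of a straight loop winding around the spatial direction $1$. Let $w$ be the expectation value of $\operatorname{Re}\operatorname{Tr}U_P/N_c$ for a plaquette in the $(0,1)$ plane. Appendix B shows that, for even $L$, the normalized observable $f\propto\operatorname{Re}\operatorname{Tr}\mathcal P$ satisfies

$$
\kappa\le2N_c^2,\qquad C(2R)\ge1-4N_c^2RL(1-w). \tag{21}
$$

Inserting this in Theorem 1 gives a criterion in terms of the average plaquette.

**Corollary 2.** *In the setting of Theorem 1, suppose that $L$ is even and $8N_c^2RL(1-w)\le1$. Then*

$$
\Delta_R\ge\frac{2^{-25}}{N_c^2}\,\frac TR-4\mathcal F. \tag{22}
$$

In two dimensions, the nonzero eigenvalues of $\mathcal T$ are $a_r^L$, with the irreducible characters $\chi_r(\mathcal P)$ as eigenfunctions [25]. Here $a_r=d_r^{-1}\int e^{-S_P}\chi_r^*$, where $S_P$ is the action of one plaquette and $d_r$ is the dimension of $r$. The infinite-volume Creutz ratio is $\sigma=\ln(a_0/a_{\rm fund})$. Using $\operatorname{Re}\operatorname{Tr}\mathcal P$ in the proof of Corollary 1 gives, for even $L$ and every $\beta$ and $R$,

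$$
\delta_R\ge\frac{2^{-17}}{N_c^2R}\,e^{-16\sigma LR}. \tag{23}
$$

The Creutz ratio that is conserved by the forward process [7] therefore limits how fast the loss can decrease with the receptive radius.

### C. Continuum limit

**Corollary 3.** *Consider a sequence of couplings and lattices with $T\to\infty$ divisible by four. Assume one of the following.*

*(a) $D=2$, $L$ is even, and $L^2/\beta$ and $T^2/\beta$ converge to positive constants.*

*(b) $D\ge2$ and $\mathcal F$ stays bounded. Moreover, for fixed $\epsilon,c_0>0$, there are time-slice observables with bounded kurtosis and $C(n)\ge c_0$ for all even $n\le\epsilon T$.*

*Then there are constants $c_1,c_2>0$ such that, along the sequence,*

$$
\Delta_R\ge c_1\frac TR-c_2\qquad\text{for all }1\le R<T/2. \tag{24}
$$

*Proof.* In case (a), Appendix C gives $\mathcal F=O(1)$ and $1-w=O(1/\beta)$. Corollary 2 therefore applies when $R/T$ is below a fixed positive constant. In case (b), Theorem 1 gives the same conclusion directly. For larger $R/T$, increase $c_2$ until the right-hand side of Eq. (24) is negative. ∎

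Case (a) is the two-dimensional continuum limit at fixed physical volume. The conditions in (b) say that a thermal partition function stays finite and that some observable has a nontrivial correlator at a physical distance. They are expected in four-dimensional $\mathrm{SU}(3)$ theory, but we do not prove them there.

In either case, $T\propto1/a$ at fixed physical extent. If $Ra\to0$, the loss diverges, and by Eq. (6) the effective sample size of path reweighting is exponentially small in $1/(Ra)$. A network that sees the whole lattice can have zero loss, so $1/a$ is the exact order of the radius needed for bounded loss.

## V. Volume scaling at weak coupling

Theorem 1 allows unlimited spatial range, and its bound grows only with $T$. We now restrict the component on $(x,\mu)$ to the links in the cube $\{y:|y-x|_\infty\le R\}$, as in a convolutional network. Let $\Delta_R^\square$ be the smallest loss in this class. Let $r_R$ be the effective resistance between $x$ and $x+\hat\mu$ when every link of the cube is a unit resistor.

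**Theorem 2.** *Fix $G$, $D\ge2$ and $R\ge1$. For the Wilson action and the forward process of Section II A, as $\beta$, $L$ and $T$ tend to infinity at arbitrary relative rates,*

$$
\frac{\Delta_R^\square}{V\ln\beta}\longrightarrow\frac{D_A}{2}\,(Dr_R-1)\ \ge\ \frac{D_A(D-1)}{2(2R+1)^D}. \tag{25}
$$

For four-dimensional $\mathrm{SU}(3)$, the last expression is $12(2R+1)^{-4}$. Effective resistances are known to govern estimation from noisy relative measurements [26,27]. The counting of logarithms below is the one that gives the leading term of the Yang-Mills free energy [28].

For a connected set of links $A$, let $\Pi_A$ be the orthogonal projection of $\mathbb R^A$ onto the span of the oriented cycles. Its rank $z(A)$ is the number of links outside a spanning tree. Its diagonal entry $\Pi_A(\ell,\ell)$ is one minus the effective resistance across $\ell$ [29]. We bound the sum of the $F_\ell(A)$ from above and each term from below.

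### A. Upper bound on the entropy

We claim that, for $\beta\ge2$ and connected $A$,

$$
K(A)\le\frac{D_A}2\,z(A)\ln\beta+O(|A|), \tag{26}
$$

with a constant depending only on $G$ and $D$.

Since $D_\ell$ commutes with the heat flow, $s_\ell^A$ at time $\tau$ is a conditional expectation of $-D_\ell S_E$. Integration by parts gives

$$
\mathbb E|s^A_\ell|^2\le\langle|D_\ell S_E|^2\rangle=\langle D^a_\ell D^a_\ell S_E\rangle=O(\beta).
$$

The times $\tau\le1/\beta$ therefore contribute $O(|A|)$ to Eq. (7). The remaining times contribute $\int p^A_{1/\beta}\ln p^A_{1/\beta}$.

By gauge invariance, the links of a spanning tree of $A$ are independent and Haar distributed. In $p_\tau^A(y)=\langle\prod_{\ell\in A}\rho_\tau(y_\ell U_\ell^\dagger)\rangle$, bound each factor outside the tree by its maximum. The tree factors then average to one, so $p^A_\tau\le\|\rho_\tau\|_\infty^{z(A)}$. Since $\|\rho_\tau\|_\infty=O(\tau^{-D_A/2})$ for $\tau\le1$, Eq. (26) follows.

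### B. Lower bound for each link

We first bound the average action. Restricting all links to distance $\beta^{-1/2}$ from the identity gives $-\ln Z\le O(V\ln\beta)$. Since $K(\Lambda)=-\langle S_E\rangle-\ln Z\ge0$, translation invariance yields

$$
\langle\|U_P-1\|^2\rangle=O(\beta^{-1}\ln\beta) \tag{27}
$$

for every plaquette, uniformly in the volume. Matrix norms are Hilbert-Schmidt norms.

Let $A$ be a fixed cube and $\ell\in A$. Set $j=\Pi_A\mathbf 1_\ell$, so that $j_\ell=\|j\|^2=\Pi_A(\ell,\ell)>0$. Choose a spanning tree that avoids $\ell$, rooted at the starting point of $\ell$. Each link $e$ outside the tree closes a cycle $c_e$, with holonomy $W_e$ based at the root, and $j=\sum_ej_ec_e$. Define the test function

$$
\Psi^a=2\sum_{e\notin\text{tree}}j_e\operatorname{Im}\operatorname{Tr}[T^aW_e].
$$

Only $W_\ell$ contains the link $\ell$, and it does so as its first factor. Thus

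$$
D^a_\ell\Psi^a=2j_\ell\operatorname{Re}\operatorname{Tr}[T^aT^aW_\ell].
$$

This expression and $|\Psi|^2$ are gauge invariant.

We evaluate them on $U^{(\tau)}$ for $\beta^{-1+\epsilon}\le\tau\le\beta^{-\epsilon}$, with fixed $0<\epsilon<1/2$. The noise is invariant under conjugation, so we may first transform the initial tree links to the identity. Every other initial link in $A$ is then a product of a bounded number of conjugated plaquettes and their inverses. By Eq. (27), it equals $1+o(\sqrt\tau)$ in $L^2$.

The noise factor on each link $e$ is $1+i\sqrt\tau\,\eta^a_eT^a+O(\tau)$ in $L^4$, with independent standard Gaussians $\eta^a_e$. Expanding the holonomies gives $\Psi=\sqrt\tau\sum_{e\in A}j_e\eta_e+o(\sqrt\tau)$ in $L^2$. Uniformly in this range of $\tau$,

$$
\mathbb E|\Psi|^2=\tau D_Aj_\ell\,(1+o(1)),\qquad\mathbb E\,D^a_\ell\Psi^a=D_Aj_\ell+o(1).
$$

Integration by parts gives $\mathbb E[s^A_\ell\cdot\Psi]=-\mathbb E\,D^a_\ell\Psi^a$. By the Cauchy-Schwarz inequality,

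$$
\mathbb E|s^A_\ell|^2\ge(1-o(1))\,\frac{D_Aj_\ell}{\tau}.
$$

Integrating over $\tau$ and then letting $\epsilon\to0$, we obtain

$$
F_\ell(A)\ge\Big(\frac{D_A}2\,\Pi_A(\ell,\ell)-o(1)\Big)\ln\beta, \tag{28}
$$

uniformly in the volume.

### C. The leading coefficient

The diagonal entries of $\Pi_A$ sum to $z(A)$. By Eq. (7), the lower bounds (28) add up to the upper bound (26) at leading order. Each of them is therefore an asymptotic equality. In particular, for the receptive cube $A_\ell$,

$$
\frac{F_\ell(A_\ell)}{\ln\beta}\to\frac{D_A}2(1-r_R). \tag{29}
$$

For the whole lattice, Eq. (26) applies with $z(\Lambda)=(D-1)V+1$. In the other direction, a cube $A$ has equally many links in each direction, so Eq. (8) and translation invariance give $K(\Lambda)/(DV)\ge K(A)/|A|$. We apply Eq. (28) to a fixed cube and then let its side grow. Since $z(A)/|A|\to1-1/D$,

$$
\frac{K(\Lambda)}{V\ln\beta}\to\frac{D_A}2(D-1). \tag{30}
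$$

Equations (9), (29) and (30) give the limit in Eq. (25).

For the inequality, embed the cube in a torus of side $n=2R+1$. The cycles of the cube lie in the span of the plaquettes of this torus, which has dimension $(D-1)(n^D-1)$. By symmetry, the projection onto that span has the same diagonal entry on all $Dn^D$ links. Hence

$$
1-r_R\le\frac{D-1}{D}\,(1-n^{-D}),
$$

which is $Dr_R-1\ge(D-1)n^{-D}$. This proves Theorem 2. ∎

## VI. Conclusions and outlook

For the Wilson action and the driftless forward process, we have bounded the error of every finite-range score by quantities of the target theory. At any coupling, the decay length of this error is at least a fixed fraction of the inverse transfer-matrix gap. Bounded loss in the continuum limit requires a receptive field whose physical size does not shrink to zero. This is proved in two dimensions and holds in higher dimensions under the assumptions of Corollary 3(b). For a fixed cubic receptive field and large volume, the smallest loss per site diverges as $\ln\beta$, with the coefficient in Eq. (25). More channels, more data or longer training cannot remove these errors.

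The scope of the bounds is limited in three ways. First, they concern the score and the law of the reverse trajectory, and the law of the endpoint may be more accurate. In particular, they do not affect the asymptotic exactness of Metropolis-adjusted sampling [7], and Eq. (6) does not apply to methods with additional equilibration steps [16]. Second, forward processes with a drift are not covered. Third, the constant in Theorem 1 is small, so it gives a scaling law and no useful numerical estimate on present lattices.

The results favor architectures whose range grows cheaply with the lattice, such as the multiresolution networks of Ref. [30]. The coefficient in Eq. (25) can be tested by comparing training losses at different radii and large $\beta$. It remains open whether cubic receptive fields obey a bound of order $V/R^D$ for all $R$ up to the physical correlation length.

## Appendix A: Finite temporal extent

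We bound the bracket in Eq. (13). Normalize $\psi_0$ in $L^2$, and set

$$
d\pi=\psi_0^2\,du,\qquad Q_n(u,v)=\frac{\mathcal T^n(u,v)}{\lambda_0^n\,\psi_0(u)\psi_0(v)},\qquad\Gamma(n)=\langle\ln Q_n(u_0,u_n)\rangle .
$$

Then $\int Q_n(u,v)\,d\pi(v)=1$ and $\iint Q_n^2\,d\pi\,d\pi=\hat Z(2n)$.

The marginal density on $[0,n]$ is $Z^{-1}e^{-S_0-\cdots-S_{n-1}}\,\mathcal T^{T-n}(u_n,u_0)$. With $k=-\langle S_0\rangle-\ln\lambda_0$, it follows that

$$
K_n=\text{const}+nk+\Gamma(T-n),\qquad K(\Lambda)=Tk-\ln\hat Z(T). \tag{A1}
$$

Strong subadditivity of entropy, applied to $[0,n]$ and $[1,n+1]$, shows that $K_n$ is convex for $0\le n<T$. Since $4R\le T/2$,

$$
\frac{K_{4R}-K_{2R}}{2R}\le\frac{K_{3T/4}-K_{T/2}}{T/4}=k+\frac4T\big[\Gamma(T/4)-\Gamma(T/2)\big]. \tag{A2}
$$

With respect to $\pi^{\otimes3}$, the slices $(u,v,y)=(u_0,u_{T/4},u_{T/2})$ have density $Q_{T/4}(u,v)Q_{T/4}(v,y)Q_{T/2}(y,u)/\hat Z(T)$. Jensen's inequality gives

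$$
\Gamma(T/4)-\Gamma(T/2)\le\ln\Big\langle\frac{Q_{T/4}(u,v)}{Q_{T/2}(u,y)}\Big\rangle=\ln\frac{\hat Z(T/2)}{\hat Z(T)}. \tag{A3}
$$

Combining Eqs. (A1)–(A3) and using $\hat Z(T)\ge1$, we obtain

$$
K_{4R}-K_{2R}-\frac{2R}TK(\Lambda)\le\frac{2R}T\big[4\ln\hat Z(T/2)-3\ln\hat Z(T)\big]\le\frac{8R}T\mathcal F .
$$

## Appendix B: Polyakov loop estimates

We prove Eq. (21) by standard reflection arguments, following Refs. [31,32]. Let $\theta$ now be a site reflection in any direction of even extent. As in Eq. (14), the form

$$
(A,A')=\operatorname{Re}\langle\operatorname{Tr}[A\,(\theta A')^\dagger]\rangle
$$

is positive semidefinite on matrix-valued functions of one closed half of the lattice.

Suppose that $(A_i,A_j)=\gamma(i+j)$ for $0\le i,j\le n$, with $\gamma(0)=1$. The Cauchy-Schwarz inequality gives $\gamma(1)^2\le\gamma(2)$ and $\gamma(2j)^2\le\gamma(2j-2)\gamma(2j+2)$. Hence

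$$
\gamma(2n)\ge\gamma(1)^{2n}\ge1-2n\,[1-\gamma(1)]. \tag{B1}
$$

*Variance and kurtosis.* Center symmetry gives $\langle\operatorname{Tr}\mathcal P\rangle=0$. For the reflection in direction $1$, we have $\mathcal P=A(\theta A)^\dagger$, where $A$ is the transporter along half the loop. Every character of $\mathcal P$ therefore has a nonnegative expectation value. Both $(\operatorname{Tr}\mathcal P)^2$ and $|\operatorname{Tr}\mathcal P|^2-1$ are sums of characters with nonnegative coefficients, so

$$
v:=\langle(\operatorname{Re}\operatorname{Tr}\mathcal P)^2\rangle\ge\tfrac12 .
$$

For $f=\operatorname{Re}\operatorname{Tr}\mathcal P/\sqrt v$, this gives $\kappa\le\|f\|_\infty^2\le2N_c^2$.

*Correlator.* Let $\sqrt{N_c}\,A_j$ be the transporter that takes $j$ steps in direction $1$, one step in time and $j$ steps back. Then $\gamma(j)$ is the normalized $j\times1$ Wilson loop, and $\gamma(1)=w$. For $n=L/2$, Eq. (B1) reads

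$$
\frac1{N_c}\operatorname{Re}\langle\operatorname{Tr}[\mathcal P_0\,U\,\mathcal P_1^\dagger U^\dagger]\rangle\ge1-L(1-w).
$$

Here $\mathcal P_0$ and $\mathcal P_1$ lie on consecutive slices, and the temporal link $U$ joins their base points. It follows that

$$
\langle|\operatorname{Tr}\mathcal P_0-\operatorname{Tr}\mathcal P_1|^2\rangle\le N_c\langle\|\mathcal P_0-U\mathcal P_1U^\dagger\|^2\rangle\le2N_c^2L(1-w).
$$

Since $v\ge1/2$, we obtain $1-C(1)\le2N_c^2L(1-w)$. Applying Eq. (B1) to the time reflection, with $A_j=f_j$ and $n=R$, proves Eq. (21).

## Appendix C: The two-dimensional continuum limit

Let $\nu=e^{-S_P}/a_0$ be the normalized weight of one plaquette, and let $d(U)$ be the distance from the identity. Laplace's method gives $a_0\asymp\beta^{-D_A/2}$ for large $\beta$, and $S_P(U)=O(\beta\,d(U)^2)$. For $\tau\le1$, the heat kernel obeys the Gaussian bound [33]

$$
\rho_\tau(U)=O\big(\tau^{-D_A/2}e^{-d(U)^2/(3\tau)}\big).
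$$

There are therefore constants $\eta>0$ and $0<\alpha\le1/2$ such that, for all large $\beta$,

$$
\nu=\alpha\,\rho_{\eta/\beta}+(1-\alpha)\,\nu',
$$

where $\nu'$ is a probability density.

Expand the convolution power $\nu^{*n}$ binomially. Terms with at least $\alpha n/2$ heat-kernel factors are bounded by $\|\rho_{\alpha\eta n/(2\beta)}\|_\infty$. The other terms are $O(\beta^{D_A/2})$, and their total weight is exponentially small in $n$. For even $n$ with $n/\beta$ bounded away from zero, this gives

$$
1\le\sum_r\Big(\frac{a_r}{a_0}\Big)^n\le\sum_rd_r^2\Big(\frac{a_r}{a_0}\Big)^n=\nu^{*n}(1)=O(1). \tag{C1}
$$

In case (a) of Corollary 3, $V\asymp\beta$. Taking $n=V/2$ proves $\mathcal F=O(1)$.

Finally, $Z(\beta)=\sum_ra_r(\beta)^V$. Jensen's inequality and Eq. (C1), at the couplings $\beta$ and $\beta/2$, give

$$
\beta V(1-w)=\langle S_E\rangle\le2\ln\frac{Z(\beta/2)}{Z(\beta)}=2V\ln\frac{a_0(\beta/2)}{a_0(\beta)}+O(1)=O(V).
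$$

Hence $1-w=O(1/\beta)$.

## References

[1] S. Schaefer, R. Sommer and F. Virotta, Nucl. Phys. B **845**, 93 (2011).

[2] M. Lüscher, Commun. Math. Phys. **293**, 899 (2010).

[3] G. Kanwar et al., Phys. Rev. Lett. **125**, 121601 (2020).

[4] M. Caselle, E. Cellini, A. Nada and M. Panero, JHEP **07**, 015 (2022).

[5] L. Wang, G. Aarts and K. Zhou, JHEP **05**, 060 (2024).

[6] G. Aarts, D. E. Habibi, A. Ipp, D. I. Müller, T. R. Ranner, L. Wang, W. Wang and Q. Zhu, arXiv:2601.19552.

[7] G. Aarts et al., *Generalizable Equivariant Diffusion Models for Non-Abelian Lattice Gauge Theory: Analytical Foundations and Numerical Scaling Tests*, arXiv:2611.03530.

[8] G. Aarts et al., arXiv:2611.27821.

[9] M. Favoni, A. Ipp, D. I. Müller and D. Schuh, Phys. Rev. Lett. **128**, 032003 (2022).

[10] S. Sang and T. H. Hsieh, Phys. Rev. Lett. **134**, 070403 (2025).

[11] F. Hu, G. Liu, Y. F. Zhang and X. Gao, arXiv:2508.06614.

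[12] G. Liu, M. Okyay, Y. F. Zhang, F. Hu, R. Nandkishore and X. Gao, arXiv:2609.38176.

[13] W. Xi, arXiv:2606.09705.

[14] L. M. Del Bono, G. Biroli, P. Charbonneau and M. Gabrié, arXiv:2605.12597.

[15] H. Hunt, M. Kamb and S. Ganguli, arXiv:2607.08041.

[16] G. Kanwar and O. Vega, arXiv:2610.35792.

[17] B. Huang, R. Li and A. Montanari, arXiv:2612.06473.

[18] B. D. O. Anderson, Stoch. Process. Appl. **12**, 313 (1982).

[19] V. De Bortoli et al., arXiv:2202.02763.

[20] M. Fujisaki, G. Kallianpur and H. Kunita, Osaka J. Math. **9**, 19 (1972).

[21] Y. Song, C. Durkan, I. Murray and S. Ermon, arXiv:2101.09258.

[22] A. J. Stam, Inf. Control **2**, 101 (1959).

[23] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **55**, 4793 (2009).

[24] K. Osterwalder and E. Seiler, Ann. Phys. **110**, 440 (1978).

[25] A. A. Migdal, Sov. Phys. JETP **42**, 413 (1975).

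[26] P. Barooah and J. P. Hespanha, IEEE Control Syst. Mag. **27**(4), 57 (2007).

[27] N. Boumal, A. Singer, P.-A. Absil and V. D. Blondel, Inf. Inference **3**, 1 (2014).

[28] S. Chatterjee, J. Funct. Anal. **271**, 2944 (2016).

[29] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Chap. 2.

[30] J. Komijani, M. K. Marinkovic and L. Turgut, arXiv:2605.06134.

[31] E. Seiler, Phys. Rev. D **18**, 482 (1978).

[32] C. Borgs and E. Seiler, Commun. Math. Phys. **91**, 329 (1983).

[33] P. Li and S.-T. Yau, Acta Math. **156**, 153 (1986).
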